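# Adaptive Sparse Sketching with Logarithmically Many Nonzeros per Row for Hierarchically Semi-Separable Matrix Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive construction of a Hierarchically Semi-Separable (HSS) matrix appends columns to a sketching operator until the unknown ranks are resolved. In the sparse scheme of Yaniv et al., the number of nonzeros per row then grows linearly with the number of columns $d$. We ask how sparse an operator can be if every initial segment of its columns must be a range-finder. We show that a sign matrix whose $j$th column has density $c/j$, preceded by $O(\log(1/\delta))$ dense columns, is within a constant factor of the best rank-$\rho d$ Frobenius error with probability $1-\delta$, for every matrix and every $d$. This holds for $c>1$ and $\rho$ below an explicit sharp threshold $\rho_c$, which jumps from $0$ to $e^{-\gamma}\approx0.561$ at $c=1$. The operator has about $c\log d$ nonzeros per row. We prove that $\Omega(\log d)$ nonzeros are necessary for every operator, that the densities $c/j$ are exactly optimal when entries are independent, and that the coefficient $c$ is optimal among all operators up to an additive $o(1)$ as $\rho\to1$. Finally, we give a stopping criterion with which all bases of an $n\times n$ HSS matrix are found using $O(\log n)$ nonzeros per row in total.

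## 1 Introduction

Dense matrices from integral equations, kernel methods and sparse direct solvers often have off-diagonal blocks of low numerical rank. The HSS format stores these blocks in nested bases. Randomized algorithms obtain the bases from a sketch $AR$, where $R$ is a tall random matrix [1, 2], and computing the sketch is frequently the dominant cost. The ranks are rarely known in advance, so adaptive algorithms append columns to $R$ until a stopping criterion is met [3].

Yaniv, Ghysels, Malik, Boateng and Li [4] accelerate this procedure with the sparse Johnson–Lindenstrauss transform (SJLT) [5]. Each appended block has $\Delta d$ columns and $\alpha$ nonzeros per row, so after $d$ columns there are about $\alpha d/\Delta d$ nonzeros per row. The cost is therefore proportional to $d$, as it is for a dense operator. This is visible in their serial timings. For the largest covariance matrix with $\alpha=4$, increasing $d$ by a factor 7.5 increases the sketching time by a factor 7.9.

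This suggests the following question. *How many nonzeros per row does $R$ need if, for every $d$, its first $d$ columns must find the range of any matrix of numerical rank $\rho d$?* We call $\rho$ the *rate*. Its reciprocal is the oversampling ratio, which lies between 1 and 1.8 in the adaptive experiments of [4].

Existing theory treats an operator of one fixed size. An SJLT with $O(r)$ columns and $O(\log r)$ nonzeros per row is a subspace injection, and hence a range-finder [6, 7]. The stronger embedding property conjectured in [8], with $O(\log(r/\delta))$ nonzeros at failure probability $\delta$, was recently established in [9]. Constant sparsity does not give an injection [10], and the least sparsity that does is studied in [11]. Appending SJLT injections of doubling widths thus takes $\omega(\log d)$ nonzeros per row. The embedding bound gives $O(\log d\cdot\log(d/\delta))$ nonzeros, with an unspecified constant oversampling ratio. We know of no earlier lower bound on the cost of extending a range-finder.

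The closest construction comes from rateless coding [12]. For set reconciliation, Yang, Gilad and Alizadeh [13] place each item in the $j$th coded symbol with probability proportional to $1/j$ and analyze a peeling decoder. We use the same densities. Their problem is exact and corresponds to coordinate subspaces, whereas a range-finder must handle arbitrary subspaces and must not amplify the trailing singular values.

The contributions of this work are:

- We prove a constant-factor range-finder bound for every initial segment of one operator with $c\log d+O(\log(1/\delta))$ nonzeros per row, at every rate below an explicit $\rho_c$ (Theorems 1 and 2). For example, $c=2$ permits an asymptotic oversampling ratio of 1.06.
- We show that $\rho_c$ is sharp, and that no other choice of column densities improves on it when entries are independent (Theorem 3).
- We prove an $\Omega(\log d)$ lower bound for arbitrary random operators. Its coefficient matches the upper bound to within an additive $o(1)$ as $\rho\to1$ (Theorem 3 and Corollary 1).
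- We give a stopping criterion that is valid at all nodes of an HSS tree simultaneously (Theorem 4).

Section 2 gives the background and defines the operator. Section 3 proves the range-finder bounds and Section 4 the lower bounds. Section 5 treats HSS construction and Section 6 concludes. The lemmas are stated and proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

Input matrices are complex and sketching operators are real. Logarithms are natural, and $\gamma$ is Euler's constant. We write $P_Y$ for the orthogonal projector onto the range of $Y$, and $t_r(Z)=\sum_{i>r}\sigma_i(Z)^2$. The *residual* of $Z$ after sketching with $B$ is
$$Z/B=(I-P_{ZB})Z.$$
It satisfies $(Z/B)/B'=Z/[B\ B']$, so columns may be processed in any order. Also $Z/B=(I-P_{ZB})(Z-ZBX)$ for every $X$.

For $\lambda>0$, the *effective dimension* of $Z$ is
$$N_\lambda(Z)=\sum_i\frac{\sigma_i(Z)^2}{\sigma_i(Z)^2+\lambda}.$$
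It decreases with $\lambda$, and multiplying $Z$ by an orthogonal projector does not increase it. By the Eckart–Young theorem,
$$N_\lambda(K+E)\le\operatorname{rank}K+\|E\|_F^2/\lambda. \tag{1}$$

The *matching number* of a matrix is the largest number of nonzero entries that lie in distinct rows and distinct columns.

### 2.2 Background on HSS Matrices

Let $A\in\mathbb C^{n\times n}$. A binary cluster tree with $L$ levels assigns an index set $I_\tau$ to each node $\tau$, and the two children of $\tau$ partition $I_\tau$. For a non-root node, the row *Hankel block* $H_\tau$ is $A(I_\tau,:)$ with the columns $I_\tau$ set to zero. We write $H'_\tau$ for the corresponding block of $A^*$.

An HSS approximation keeps the diagonal blocks of the leaves. For siblings $\nu,\nu'$ it replaces $A(I_\nu,I_{\nu'})$ by $U_\nu C_{\nu\nu'}V_{\nu'}^*$. The bases are nested: the range of $U_\tau$ lies in the direct sum of the ranges at its children, and likewise for $V_\tau$.

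### 2.3 The Harmonic Sketching Operator

A *sign column of density $p$* has independent entries that equal $+1$ and $-1$ with probability $p/2$ each, and $0$ otherwise.

**Definition 1.** Let $G\in\mathbb R^{n\times h}$ have independent uniform $\pm1$ entries. Independently, let $b_1,b_2,\dots$ be independent sign columns, where $b_j$ has density $\min(1,c/j)$. The *harmonic sketching operator* is
$$R_d=[\,G\ \ b_1\ \cdots\ b_d\,].$$

We write $B_{\ell,d}=[b_{\ell+1}\ \cdots\ b_d]$. A row of $R_d$ has at most $h+c(1+\log d)$ nonzeros in expectation. Since the entries lie in $\{0,\pm1\}$, the multiplication-free data structure of [4] applies.

The threshold is defined by
$$g(v)=\int_0^1\bigl(1-e^{-v/y}\bigr)\,dy,\qquad \rho_c=\inf_{u>0}\ u\exp\Bigl(\frac{g(cu)}{u}-1\Bigr).$$
Equivalently, with $f_\rho(u)=u(1+\log(\rho/u))$,
$$\rho\le\rho_c\iff g(cu)\ge f_\rho(u)\ \text{ for all }u>0. \tag{2}$$

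The function $g$ is increasing and concave, with $1-e^{-v}\le g(v)<1$ and $1-g(v)\sim e^{-v}/v$ as $v\to\infty$. Its derivative is the exponential integral
$$E_1(v)=-\gamma-\log v+\int_0^v\frac{1-e^{-t}}{t}\,dt.$$
Integrating gives
$$0\le g(v)-v(1-\gamma-\log v)\le v^2/2. \tag{3}$$
Hence $\rho_c=0$ for $c<1$ and $\rho_1=e^{-\gamma}$. The threshold is nondecreasing in $c$, and taking $u=1$ shows that $\rho_c<1$.

### 2.4 Known Results

Besides the Azuma–Hoeffding and McDiarmid inequalities, we use two results.

**Fact 1** ([14, Theorem 1], applied to $\operatorname{Re}Z^*Z$). Let $\Gamma$ have $h$ columns and independent uniform entries $\pm h^{-1/2}$. For fixed $Z$ and $0<\varepsilon\le1/2$,
$$\Pr\Bigl[\,\bigl|\|Z\Gamma\|_F^2-\|Z\|_F^2\bigr|>\varepsilon\|Z\|_F^2\Bigr]\le2e^{-h\varepsilon^2/6}.$$

**Fact 2** ([15, Theorem 3]). Suppose bipartite graphs with parts $V^a,V^b$ converge locally to the unimodular two-type Galton–Watson tree with degree generating functions $\phi_a,\phi_b$, both of finite mean. Then the size of a maximum matching, divided by $|V^a|$, converges to
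$$1-\max_{0\le t\le1}\Bigl\{\phi_a\Bigl(1-\frac{\phi_b'(1-t)}{\phi_b'(1)}\Bigr)-\frac{\phi_a'(1)}{\phi_b'(1)}\bigl(1-\phi_b(1-t)-t\phi_b'(1-t)\bigr)\Bigr\}.$$

## 3 Range-finder Bounds

In this section we bound $\|(I-P_{AR_d})A\|_F^2$ by a multiple of $t_r(A)$. We first give explicit constants for rates below $1-1/c$, and then reach the threshold $\rho_c$.

**Theorem 1 (Explicit range-finder bound).** Let $c>1$, $0<2\eta<1-1/c$ and $\delta\in(0,1)$. Put $\ell=\lceil\max(3c,\eta^{-2}\log(2/\delta))\rceil$ and let $h\ge1100\,\ell$. For every $A\in\mathbb C^{m\times n}$ and all integers $0\le r\le(1-1/c-2\eta)d$, with probability at least $1-\delta$,
$$\|(I-P_{AR_d})A\|_F^2\le\frac7\eta\,t_r(A).$$

The proof uses lemmas from Appendix A. It reveals the columns in the reverse of the order in which they are generated, so the sparsest columns act while the residual still has large rank. Lemma 2 shows that the effective dimension of the residual at scale $T/j$, divided by the number $j$ of unused columns, is a supermartingale while it stays below $1-1/c$. Lemma 3 shows that the dense block removes what is left.

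*Proof.* Let $\Delta>t_r(A)$, $T=\Delta/\eta$ and $d'=\max(d,\ell)$. By (1),
$$N_{T/d'}(A)\le r+\eta d'\le(1-1/c-\eta)d'.$$
Let $Z=A/B_{\ell,d'}$, which equals $A$ when $d\le\ell$. Lemma 2 gives $N_{T/\ell}(Z)\le\ell$, except with probability $e^{-\eta^2\ell}$. Since $G$ is independent of $Z$, Lemma 3 then gives
$$\|A/R_d\|_F^2\le\|Z/G\|_F^2\le7T,$$
except with probability $e^{-\ell}$. The two probabilities sum to at most $\delta$. Now let $\Delta\downarrow t_r(A)$. ∎

**Theorem 2 (Range-finder bound up to the threshold).** Let $c>1$ and $0<\rho<\rho_c$. There is a constant $C=C(c,\rho)$ with the following property. Let $\delta\in(0,1)$ and $h\ge C\log(2/\delta)$. For every $A\in\mathbb C^{m\times n}$ and all integers $0\le r\le\rho d$, with probability at least $1-\delta$,
$$\|(I-P_{AR_d})A\|_F^2\le C\,t_r(A).$$

We need two further lemmas, from Appendix B. Lemma 4 bounds the number of small singular values of $V^*B$, for any orthonormal $V$, in terms of the matching number of $r$ rows of $B$. Lemma 5 shows that the columns with indices between $\theta d$ and $d$ leave only $o(\theta)\,d$ rows unmatched. These columns therefore reduce the problem to one of low rate.

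*Proof.* We may take $r=\lfloor\rho d\rfloor$. By padding $A$ with zero columns we may also assume $n\ge r$. Let $\eta=(1-1/c)/4$.

*Choice of constants.* By Lemma 5, fix $\theta\in(0,1)$ with $\omega(\theta)<\eta\theta/2$. Put $d_1=\lceil\theta d\rceil$ and $B=B_{d_1,d}$. The densities of the columns of $B$ sum to at most $s_0=c\log(1/\theta)$. Fix $\xi\in(0,1)$ with $(1+s_0)/\log(1/\xi)\le\eta\theta/4$.

Let $V$ hold $r$ leading right singular vectors of $A$, and put $X=V^*B$. Let $z$ be the number of eigenvalues of $XX^*$ below $\xi$. By Lemmas 4 and 5, there is $d_0=d_0(c,\rho)$ such that $\mathbb Ez\le\eta d_1$ whenever $d\ge d_0$. Set
$$\ell=\Bigl\lceil\max\Bigl(3c,\ d_0,\ \frac{\log(3/\delta)}{\eta^2\theta}\Bigr)\Bigr\rceil,\qquad \ell'=\lceil2\ell/\theta\rceil,$$
and take $C$ large enough that $h\ge1100\,\ell'$. Let $\Delta>t_r(A)$.

*Case $d_1<\ell$.* Here $r\le d\le\ell'/2$, so (1) gives $N_{2\Delta/\ell'}(A)\le\ell'$. Lemma 3 gives $\|A/G\|_F^2\le14\Delta$ with probability at least $1-\delta$.

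*Case $d_1\ge\ell$.* Let $\Pi$ be the spectral projector of $XX^*$ for the eigenvalues that are at least $\xi$. Then $Y=X^\dagger\Pi$ satisfies $XY=\Pi$ and $\|Y\|^2\le1/\xi$. With $E=A(I-VV^*)$,
$$A-ABYV^*=AV(I-\Pi)V^*+\bigl(E-EBYV^*\bigr).$$
The first term has rank at most $z$. The second has squared Frobenius norm at most $\|E\|_F^2+\|EB\|_F^2/\xi$, whose mean is at most $(1+s_0/\xi)\Delta$. Put $T=(1+s_0/\xi)\Delta/\eta$. By (1),
$$\mathbb E\,N_{T/d_1}(A/B)\le2\eta d_1 .$$

By Lemma 1, replacing one column of $B$ changes $N_{T/d_1}(A/B)$ by at most 1. McDiarmid's inequality therefore gives
$$N_{T/d_1}(A/B)\le3\eta d_1=(1-1/c-\eta)d_1,$$
except with probability $e^{-2\eta^2d_1^2/d}\le e^{-\eta^2\theta\ell}$.

Condition on such a $B$. Apply Lemma 2 to $A/B$ with the columns $B_{\ell,d_1}$, and then Lemma 3 with $G$. This gives $\|A/R_d\|_F^2\le7T$. The total failure probability is at most $3e^{-\eta^2\theta\ell}\le\delta$.

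In both cases we finish by letting $\Delta\downarrow t_r(A)$. ∎

## 4 Sparsity Lower Bounds

A relative error bound forces exact recovery of the range of a low-rank matrix. Our lower bounds assume only this weaker property.

**Definition 2.** A random $n\times D$ matrix $R$ is $(\rho,\delta,d_0)$-*extensible* if, for every $d_0\le d\le D$ and every $A$ of rank at most $\rho d$, the matrices $AR(:,1{:}d)$ and $A$ have the same range with probability at least $1-\delta$.

By Theorem 2, the harmonic operator with $c>1$ is extensible for every $\rho<\rho_c$ and every $\delta$, with $h$ and $d_0$ independent of $n$ and $D$. To account for the $h$ dense columns, apply the theorem at a slightly larger rate.

**Theorem 3 (Sparsity of extensible operators).** Fix $\rho,\delta\in(0,1)$ and $d_0$. Consider $(\rho,\delta,d_0)$-extensible matrices with $n\ge D\to\infty$. Let $ns_D$ be the expected number of nonzeros, and suppose $\kappa=\liminf s_D/\log D$ is finite.

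(a) In every case, $g(\kappa\rho)\ge(1-\delta)\rho$. In particular, $\kappa>0$.

(b) Suppose the entries are independent and $\Pr[R_{ij}\ne0]$ does not depend on $i$. Then $\rho\le\rho_\kappa$. In particular, $\kappa\ge1$.

Part (b) uses a rank bound, Lemma 6 in Appendix C.

*Proof.* Let $p_j$ be the expected fraction of nonzeros in column $j$, so that $s_D=\sum_jp_j$. For (a), take $u=\rho$ and $\beta=(1-\delta)\rho$. For (b), fix any $u>0$ and take $\beta=f_\rho(u)$. We claim that for $d_0\le d\le D$,
$$\sum_{j\le d}\bigl(1-(1-p_j)^{ud}\bigr)\ge\beta d-O\bigl(\sqrt d+d^2/n\bigr). \tag{4}$$
Put $r=\lfloor\rho d\rfloor$.

For (a), let the rows of $A$ be $r$ independent uniformly chosen coordinate vectors. The mean rank of $A$ is at least $r-r^2/n$. Whenever the range is recovered, $AR(:,1{:}d)$ has at least $\operatorname{rank}A$ nonzero columns. By Jensen's inequality, its expected number of nonzero columns is at most $\sum_{j\le d}(1-(1-p_j)^r)$. This gives (4).

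For (b), take $A=[I_r\ 0]$. Then $R(1{:}r,1{:}d)$ has rank $r$ with probability at least $1-\delta$. By McDiarmid's inequality its mean rank is $r-O(\sqrt d)$. Lemma 6 with $x=ud$ gives (4).

We now average over scales. For $x\ge1$,
$$(1-p)^x\ge e^{-xp}(1-p^2)^x\ge e^{-xp}(1-xp^2)\ge e^{-xp}-1/x,$$
and the resulting bound is trivial for $x<1$. We may therefore replace $(1-p_j)^{ud}$ by $e^{-udp_j}$ in (4). Divide by $d(d+1)$ and sum over $d$. For each $j$,
$$\sum_{d\ge j}\frac{1-e^{-udp_j}}{d(d+1)}\le\int_j^\infty\frac{1-e^{-utp_j}}{t^2}\,dt=\frac{g(ujp_j)}{j}.$$
Since $D\le n$, the error terms sum to $O(1)$, and so
$$\sum_{j\le D}\frac{g(ujp_j)}j\ge\beta\log D-O(1).$$
Let $\Lambda=\sum_{j\le D}1/j$. By concavity, the left side is at most $\Lambda\,g(us_D/\Lambda)$. Letting $D\to\infty$ gives $g(u\kappa)\ge\beta$. This is (a), and (b) follows from (2). ∎

The harmonic operator with fixed $h$ has $\kappa=c$. Part (b) therefore shows that Theorem 2 fails for $\rho>\rho_c$, and fails at every positive rate when $c<1$.

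By part (a), a coefficient $\kappa$ that is achievable for arbitrarily small $\delta$ is at least
$$\kappa_0(\rho)=g^{-1}(\rho)/\rho .$$
As $\rho\to1$, we have $\kappa_0(\rho)\sim\log\frac1{1-\rho}$. In this limit, dependence between the entries gains almost nothing.

**Corollary 1.** For every $\varepsilon>0$ and all $\rho$ sufficiently close to 1, Theorem 2 applies with $c=\kappa_0(\rho)+\varepsilon$.

*Proof.* It suffices to prove $\rho\le\rho_c$. Strict inequality then follows by using $\varepsilon/2$ and a slightly larger rate. We check (2), writing $u=\rho x$. Note that $c\to\infty$ as $\rho\to1$.

If $x\ge\kappa_0/c$, then $g(cu)\ge g(\kappa_0\rho)=\rho\ge f_\rho(u)$.

If $1/2\le x<\kappa_0/c$, then $1-x>\varepsilon/c$. For large $c$,
$$f_\rho(u)\le x(1-\log x)\le1-\frac{(1-x)^2}2\le1-\frac{\varepsilon^2}{2c^2}\le1-e^{-c\rho/2}\le g(cu).$$

If $x<1/2$, then $f_\rho(u)\le u(1-\log u)\le(1+\log2)/2<1$. By (3), there is an absolute $u_0>0$ such that $g(2u)\ge u(1-\log u)$ for $u\le u_0$. For $u\ge u_0$ we have $g(cu)\ge g(cu_0)$, which tends to 1. ∎

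Table 1 summarizes the upper and lower bounds.

| Nonzeros per row, divided by $\log d$ | Threshold $\rho_c$ | Oversampling ratio $1/\rho_c$ | Lower bound $\kappa_0(\rho_c)$ for all operators |
|---|---|---|---|
| $c\downarrow1$ | 0.561 | 1.78 | 0.60 |
| $c=1.5$ | 0.877 | 1.14 | 1.29 |
| $c=2$ | 0.948 | 1.05 | 1.85 |
| $c=3$ | 0.988 | 1.01 | 2.93 |

*Table 1: Approximate numerical values of the trade-off between sparsity and oversampling.*

## 5 Stopping Criterion for Adaptive HSS Construction

The criteria in [3, 4] test the residual with the newest columns. For the harmonic operator these are the sparsest columns, and they usually miss a residual supported on a few coordinates. We instead reserve one independent test block, in the manner of the a posteriori estimator of [2].

Fix $c$, $\rho$ and $C$ as in Theorem 2, and let $D=\lceil n/\rho\rceil$. Take
$$h=\lceil C\log(16n/\delta)\rceil,\qquad h'=\lceil24\log(16n(D+1)/\delta)\rceil .$$
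Let $\Psi\in\mathbb R^{n\times h'}$ have independent uniform entries $\pm1/\sqrt{h'}$, independent of the harmonic operator. Give each non-root node a tolerance $\varepsilon_\tau>0$. For $H\in\{H_\tau,H'_\tau\}$, let $d(H)$ be the first $d\ge0$ with
$$\|(I-P_{HR_d})H\Psi\|_F^2\le\varepsilon_\tau^2/2. \tag{5}$$

The bases are built from the leaves upward. At a leaf let $W_\tau=I$. At a node with children $\nu,\nu'$ let $W_\tau=\operatorname{diag}(\Pi_\nu,\Pi_{\nu'})$. Define $\Pi_\tau$ as the orthogonal projector onto the range of $W_\tau H_\tau R_{d(H_\tau)}$. Define $\Pi'_\tau$ in the same way from $H'_\tau$. Let $\widehat A$ be the HSS matrix whose sibling blocks are $\Pi_\nu A(I_\nu,I_{\nu'})\Pi'_{\nu'}$.

**Theorem 4.** For $H\in\{H_\tau,H'_\tau\}$, let $r(H)$ be the least $r$ with $t_r(H)\le\varepsilon_\tau^2/(3C)$. With probability at least $1-\delta$, every Hankel block satisfies $d(H)\le\lceil r(H)/\rho\rceil$, and
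$$\|A-\widehat A\|_F^2\le2\sum_\tau\varepsilon_\tau^2 .$$
On this event all columns used belong to $[\Psi\ R_D]$, which has $O(\log(n/\delta))$ nonzeros per row in expectation.

*Proof.* There are fewer than $4n$ Hankel blocks. By Theorem 2 and a union bound, with probability at least $1-\delta/2$ each of them satisfies $\|H/R_d\|_F^2\le\varepsilon_\tau^2/3$ at $d=\lceil r(H)/\rho\rceil$.

The residuals $H/R_d$ for $0\le d\le D$ are independent of $\Psi$. By Fact 1, with probability at least $1-\delta/2$, the left side of (5) is between $1/2$ and $3/2$ times $\|H/R_d\|_F^2$ for all of them. On both events the test passes no later than $\lceil r(H)/\rho\rceil$, and $\|H/R_{d(H)}\|_F\le\varepsilon_\tau$.

Since $W_\tau$ is a contraction,
$$\|(W_\tau-\Pi_\tau)H_\tau\|_F=\min_X\|W_\tau(H_\tau-H_\tau R_{d(H_\tau)}X)\|_F\le\varepsilon_\tau .$$
This step is deterministic, so it does not matter that $W_\tau$ depends on the sketch.

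We finish with the usual error splitting for nested bases [16]. The projector $I-\Pi_\nu$ is the orthogonal sum of the projectors $W_\tau-\Pi_\tau$ over the subtree of $\nu$. The siblings of $\tau$ and of its ancestors partition the complement of $I_\tau$. Hence
$$\sum_\nu\|(I-\Pi_\nu)A(I_\nu,I_{\nu'})\|_F^2=\sum_\tau\|(W_\tau-\Pi_\tau)H_\tau\|_F^2\le\sum_\tau\varepsilon_\tau^2 .$$
The same bound holds for $A^*$. Finally, every block $K$ satisfies $\|K-\Pi K\Pi'\|_F^2\le\|(I-\Pi)K\|_F^2+\|K(I-\Pi')\|_F^2$. ∎

**Remark 1.** Theorem 4 uses exact sketches of the Hankel blocks, whereas the algorithm of [4] subtracts blocks that are already compressed. Exact sketches are cheap when $A$ is stored explicitly. Indeed, $H_\nu b$ is $A(I_\nu,I_{\nu'})b(I_{\nu'})$ plus the relevant rows of the parent's product. One column $b$ thus costs $O(n\operatorname{nnz}(b)+nL)$ over all nodes. Sketching with $[\Psi\ R_d]$, for $d\le D$, costs $O(n^2\log(n/\delta)+nLd)$ in expectation, compared with $\Theta(n^2\alpha d/\Delta d)$ in [4].

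**Remark 2.** The coupling matrices need not be computed by a further pass over $A$. Let $K$ be a sibling block with orthonormal bases $U,V$ of at most $k$ columns. Leverage score sampling [17] of $O(k\log(n/\delta))$ rows and columns gives independent matrices $S_1,S_2$ with $\mathbb E\,S_i^TS_i\preceq I$. By the matrix Chernoff bound, $\sigma_{\min}^2(S_1U)$ and $\sigma_{\min}^2(S_2V)$ are at least $1/2$ at all nodes, with probability $1-\delta$. On this event,
$$\bigl\|(S_1U)^\dagger S_1KS_2^T(V^*S_2^T)^\dagger-U^*KV\bigr\|_F^2\le4\,\|S_1(K-UU^*KVV^*)S_2^T\|_F^2 .$$
Summed over all blocks, the right side has mean at most $4\|A-\widehat A\|_F^2$.

## 6 Conclusions

A sketching operator that is extended until an unknown rank is resolved needs $\Theta(\log d)$ nonzeros per row at any fixed rate. For independent entries with prescribed column densities, the exact trade-off between sparsity and oversampling is given by $\rho_c$, and the densities $c/j$ attain it. For arbitrary operators the same construction is asymptotically optimal as the oversampling ratio tends to 1. Failure probability $\delta$ costs an additive $O(\log(1/\delta))$ nonzeros, which allows one operator to serve a whole HSS tree.

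The proven size of the dense block is conservative, the constant in Theorem 2 is not explicit, and we have not run experiments. The lower bounds count nonzeros of $R$ and do not limit the running time of operators applied in factored form. The optimal coefficient for dependent entries at a fixed rate remains open.

## A Lemmas for Proof of Theorem 1

The first lemma measures the effect of one column. Tracking a resolvent trace under random rank-one updates is a familiar device; see, for example, [18].

**Lemma 1.** Let $F=Z^*Z(Z^*Z+\lambda)^{-1}$. For every real vector $b$, with the convention $0/0=0$,
$$N_\lambda(Z)-N_\lambda(Z/b)=\frac{b^TF^2b}{b^TFb}\in[0,1].$$
If $b$ is a sign column of density $0<p\le1/3$, the mean of this quantity is at least
$$\frac{\operatorname{tr}F^2}{1/p-1+N_\lambda(Z)} .$$

*Proof.* Put $S=Z^*Z$. The identity is trivial if $Zb=0$. Otherwise the Gram matrix of $Z/b$ is $S-Sbb^TS/(b^TSb)$. Since $N_\lambda(Z)=n-\lambda\operatorname{tr}(S+\lambda)^{-1}$, the Sherman–Morrison formula shows that the decrease is
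$$\frac{\lambda\,b^TF^2b}{b^T(S-SF)b}.$$
The identity follows from $S-SF=\lambda F$, and the range follows from $0\preceq F\preceq I$.

Let $F_1=\operatorname{Re}F$, $F_2=\operatorname{Re}(F^2)$, $k=\operatorname{tr}F=N_\lambda(Z)$ and $\varphi=\operatorname{tr}F^2$. We have $0\preceq F_1\preceq I$ and $F_2\succeq0$, so
$$\mathbb E\bigl[(b^TFb)(b^TF^2b)\bigr]=p^2(k\varphi+2\operatorname{tr}F_1F_2)+(p-3p^2)\sum_i(F_1)_{ii}(F_2)_{ii}\le p\varphi\,(pk+1-p).$$
Also $\mathbb E\,b^TF^2b=p\varphi$. If $\varphi>0$, the Cauchy–Schwarz inequality bounds the mean of the quotient below by $(p\varphi)^2/(p\varphi(pk+1-p))$, which is the claim. The case $\varphi=0$ is trivial. ∎

**Lemma 2.** Let $c>1$, let $3c\le\ell\le d$ be integers, and let $T,\eta>0$. Suppose $Z$ is fixed and $N_{T/d}(Z)\le(1-1/c-\eta)d$. Then $N_{T/\ell}(Z/B_{\ell,d})\le\ell$ with probability at least $1-e^{-\eta^2\ell}$.

*Proof.* For $j=d,d-1,\dots,\ell$, put $Z_j=Z/B_{j,d}$ and $x_j=N_{T/j}(Z_j)/j$. Fix $j>\ell$ and condition on $b_{j+1},\dots,b_d$. Then $Z_{j-1}=Z_j/b_j$, and $b_j$ has density $c/j\le1/3$.

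Let $F$ be the matrix of Lemma 1 for $Z_j$ and $\lambda=T/(j-1)$, and let $k=\operatorname{tr}F$. For an eigenvalue $\mu$ of $Z_j^*Z_j$, write $\psi_i=\mu/(i\mu+T)$. Then
$$\psi_{j-1}-\psi_j=\psi_{j-1}\psi_j\le\psi_{j-1}^2 .$$
The corresponding eigenvalue of $F$ is $(j-1)\psi_{j-1}$. Summing over eigenvalues gives
$$\frac k{j-1}\le x_j+\frac{\operatorname{tr}F^2}{(j-1)^2}.$$

Monotonicity in $\lambda$ gives $k\le jx_j$. If $x_j\le1-1/c$, it follows that $j/c-1+k\le j-1$. Lemma 1 then yields
$$\mathbb E\,x_{j-1}\le\frac k{j-1}-\frac{\operatorname{tr}F^2}{(j-1)^2}\le x_j .$$

Thus $x_d,x_{d-1},\dots$, stopped when it first exceeds $1-1/c$, is a supermartingale. By Lemma 1, given the past, $x_{j-1}$ lies in an interval of length $1/(j-1)$. The squares of these lengths sum to at most $2/\ell$. By the Azuma–Hoeffding inequality, the stopped process ends more than $\eta$ above its starting value with probability at most $e^{-\eta^2\ell}$. Otherwise it is never stopped, and $x_\ell\le1-1/c<1$. ∎

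**Lemma 3.** Let $\ell\ge1$ be an integer and $h\ge1100\,\ell$. If $Z$ is fixed and $N_{T/\ell}(Z)\le\ell$, then $\|Z/G\|_F^2\le7T$ with probability at least $1-e^{-\ell}$.

*Proof.* Put $\lambda=T/\ell$. Since $\min(1,\mu/\lambda)\le2\mu/(\mu+\lambda)$, at most $2\ell$ squared singular values of $Z$ exceed $\lambda$, and the others sum to at most $2T$. Let $V$ hold the right singular vectors of the former. Then $E=Z(I-VV^*)$ satisfies $\|E\|_F^2\le2T$.

The real and imaginary parts of $V$ span a real space of dimension at most $4\ell$. Its unit sphere has a $1/4$-net of at most $9^{4\ell}$ points. Put $\Gamma=G/\sqrt h$, and apply Fact 1 with $\varepsilon=1/4$ to these points and to $E$. The failure probability is at most
$$2(9^{4\ell}+1)e^{-h/96}\le e^{-\ell}.$$

The norm of a symmetric form is at most twice its largest absolute value on a $1/4$-net. On success we therefore have $V^*\Gamma\Gamma^TV\succeq I/2$ and $\|E\Gamma\|_F^2\le\frac54\|E\|_F^2$. With $X=(V^*\Gamma)^\dagger V^*$ we get $Z-Z\Gamma X=E-E\Gamma X$, and the last two terms have orthogonal row spaces. Hence
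$$\|Z/G\|_F^2\le\bigl(1+2\cdot\tfrac54\bigr)\|E\|_F^2\le7T. \qquad∎$$

## B Lemmas for Proof of Theorem 2

The next lemma compares an arbitrary subspace with a coordinate subspace. It combines the sign-averaging identity of Godsil and Gutman [19] with the determinantal measure of the subspace [20].

**Lemma 4.** Let $V\in\mathbb C^{n\times r}$ have orthonormal columns. Let $B$ have independent sign columns $y_1,\dots,y_w$ of densities $p_1,\dots,p_w$, and put $s=\sum_jp_j$. Let $\bar M$ be the expected matching number of the first $r$ rows of $B$. For $\xi\in(0,1)$, the number $z$ of eigenvalues of $V^*BB^TV$ below $\xi$ satisfies
$$\mathbb Ez\le r-\bar M+\frac{r(1+s)+s\sqrt{2r}/\xi}{\log(1/\xi)} .$$

*Proof.* Let $\Phi=\det(I+\xi^{-1}V^*BB^TV)$. Let $\Phi_j$ be its conditional mean given the support of $B$ and the signs of the first $j$ columns, so that $\Phi_w=\Phi$.

*Step 1: the signs have little effect.* By the matrix determinant lemma, $\Phi$ is the corresponding determinant without column $j$, multiplied by $1+y_j^TK_jy_j$, where
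$$K_j=V\Bigl(\xi+\sum_{l\ne j}V^*y_ly_l^TV\Bigr)^{-1}V^*\succeq0,\qquad\|K_j\|_F\le\sqrt r/\xi .$$
Averaging over the signs of the later columns gives $\Phi_j=a(1+y_j^TKy_j)$. Here $a>0$, the matrix $K$ is a convex combination of values of $K_j$, and the pair $(a,K)$ is independent of $y_j$. Averaging also over the signs of $y_j$ gives $\Phi_{j-1}=a(1+\sum_iK_{ii}B_{ij}^2)$.

The off-diagonal part of $y_j^TKy_j$ has second moment at most $2p_j^2r/\xi^2$. The function $\log(1+x)$ is 1-Lipschitz for $x\ge0$. Hence $\mathbb E|\log\Phi_j-\log\Phi_{j-1}|\le p_j\sqrt{2r}/\xi$, and
$$\mathbb E\log\Phi\ge\mathbb E\log\Phi_0-s\sqrt{2r}/\xi. \tag{6}$$

*Step 2: the sign average counts matchings.* Let $P=VV^*$. Expand $\Phi=\det(I+\xi^{-1}B^TPB)$ in principal minors and apply the Cauchy–Binet formula:
$$\Phi=\sum_{Q}\xi^{-|Q|}\sum_{|S|=|S'|=|Q|}\det B(S,Q)\,\det P(S,S')\,\det B(S',Q).$$
Distinct matchings give orthogonal monomials in the signs. The sign average of $\det B(S,Q)\det B(S',Q)$ therefore vanishes unless $S=S'$. In that case it is the number of perfect matchings in the support of $B(S,Q)$.

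For $|J|=r$ put $\pi_J=|\det V(J,:)|^2$. Comparing coefficients in
$$\det\bigl(I+\operatorname{diag}(x)P\bigr)=\det\bigl(V^*(I+\operatorname{diag}x)V\bigr)=\sum_J\pi_J\prod_{i\in J}(1+x_i)$$
gives $\sum_J\pi_J=1$ and $\det P(S,S)=\sum_{J\supseteq S}\pi_J$. Writing $M(J)$ for the matching number of $B(J,:)$, we obtain
$$\Phi_0=\sum_J\pi_J\sum_{\text{matchings }\mathcal M\text{ in }B(J,:)}\xi^{-|\mathcal M|}\ \ge\ \sum_J\pi_J\,\xi^{-M(J)} .$$
The rows of $B$ are independent and identically distributed, so $\mathbb E\,M(J)=\bar M$ for every $J$. By Jensen's inequality,
$$\mathbb E\log\Phi_0\ge\bar M\log(1/\xi). \tag{7}$$

*Step 3: counting eigenvalues.* An eigenvalue $\mu<\xi$ contributes at most 1 to $\log\Phi$. An eigenvalue $\mu\ge\xi$ contributes at most $\log(2\mu/\xi)\le\log(1/\xi)+\mu$. The expected sum of the eigenvalues is $sr$. Hence
$$\mathbb E\log\Phi\le(r-\mathbb Ez)\log(1/\xi)+r(1+s).$$
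Combining this with (6) and (7) proves the lemma. ∎

**Lemma 5.** Let $c>1$, $0<\rho<\rho_c$ and $r=\lfloor\rho d\rfloor$. For $\theta\in(0,1)$, let $\bar M$ be the expected matching number of $r$ rows of $B_{\lceil\theta d\rceil,d}$. Then $\omega(\theta)=\lim_{d\to\infty}(r-\bar M)/d$ exists, and $\omega(\theta)/\theta\to0$ as $\theta\to0$.

*Proof.* The support is an inhomogeneous random bipartite graph with a bounded kernel, so it converges locally in probability to the associated branching process [21]. A row has Poisson degree of mean $s_0=c\log(1/\theta)$. A column of index $yd$ has Poisson degree of mean $c\rho/y$, and it is reached from a row with weight proportional to $1/y$. The limit is thus the tree of Fact 2, with columns as type $a$ and
$$\phi_a(x)=\frac1{1-\theta}\int_\theta^1e^{-c\rho(1-x)/y}\,dy,\qquad\phi_b(x)=e^{-s_0(1-x)},\qquad\frac{\phi_a'(1)}{\phi_b'(1)}=\frac\rho{1-\theta}.$$

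Apply Fact 2 along almost surely convergent subsequences and use bounded convergence. With the substitution $u=\rho e^{-s_0t}$, this gives
$$\omega(\theta)=\max_{\rho\theta^c\le u\le\rho}\Bigl\{f_\rho(u)-\int_\theta^1\bigl(1-e^{-cu/y}\bigr)dy\Bigr\}.$$
The integral equals $g(cu)-\theta g(cu/\theta)$.

Let $q(u)=(g(cu)-f_\rho(u))/u$. By (2), $q(u)\ge q_0:=\log(\rho_c/\rho)>0$. By (3) and $c>1$, we have $q(u)\to\infty$ as $u\to0$. Substituting $u=\theta v$ gives
$$0\le\frac{\omega(\theta)}\theta\le\sup_{v>0}\bigl\{g(cv)-v\,q(\theta v)\bigr\}.$$

Fix $v_0>0$. For $v\le v_0$, the expression in braces is at most $g(cv_0)$. For $v\ge1/q_0$ it is negative. For $v_0\le v\le1/q_0$ it is negative once $\theta$ is small. Hence $\limsup_{\theta\to0}\omega(\theta)/\theta\le g(cv_0)$, and we let $v_0\to0$. ∎

## C Lemma for Proof of Theorem 3

The proof interpolates between random columns and unit vectors, a method used for the rank of sparse matrices in [22].

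**Lemma 6.** Let $B$ be an $r\times d$ matrix with independent entries and $\Pr[B_{ij}\ne0]=p_j$. Put $\Theta(x)=\sum_j(1-(1-p_j)^x)$, with $0^0=1$. For every $x>0$,
$$\mathbb E\operatorname{rank}B\le r-x\bigl(1+\log(r/x)\bigr)+\Theta(x)+2\sqrt d .$$

*Proof.* Replace the nonzero entries by distinct indeterminates. This does not lower the rank, and the rank becomes the matching number.

Let $B(t,a)$ contain a Poisson$(t)$ number of independent copies of each column of $B$, and a Poisson$(a)$ number of copies of each unit vector $e_i$. Let $K(t,a)$ be the expected dimension of its left kernel. Call a coordinate *free* if some left null vector is nonzero there, and let $X$ be the number of free coordinates.

Appending $e_i$ lowers the dimension by one exactly when $i$ is free. Appending a column with new indeterminates lowers it by one exactly when its support contains a free coordinate. Differentiating in the Poisson means gives
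$$\partial_aK=-\mathbb EX,\qquad\partial_tK=-\mathbb E\,\Theta(X).$$
Take $a=\Theta'(x)\ge0$. Since $\Theta$ is concave,
$$\frac{d}{dt}K\bigl(t,a(1-t)\bigr)=\mathbb E\bigl[aX-\Theta(X)\bigr]\ge ax-\Theta(x).$$
We have $K(0,a)=re^{-a}$. Integrating over $0\le t\le1$, and then minimizing $re^{-a}+ax$ over real $a$, gives
$$K(1,0)\ge re^{-a}+ax-\Theta(x)\ge x\bigl(1+\log(r/x)\bigr)-\Theta(x).$$

It remains to compare $B$ with $B(1,0)$. Order the columns so that $p_1\ge\dots\ge p_d$. Let $n_j$ be the number of copies of column $j$ in $B(1,0)$, and put
$$Q=\max_{0\le j\le d}(j-n_1-\dots-n_j).$$
By Hall's theorem, all but $Q$ columns of $B$ can be assigned to distinct copies of at least the same density. Couple the supports so that each assigned column is supported inside its copy. The matching number is monotone in the support, so $\operatorname{rank}B\le\operatorname{rank}B(1,0)+Q$. Doob's inequality gives $\mathbb EQ\le2\sqrt d$, which completes the proof. ∎
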